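# THE NORMED SPACES IN WHICH THE LOWER DINI MULTIPLIER RULE HOLDS

Claude

*Autonomous unpublished manuscript*

Khan and Raciti stated a multiplier rule for set-valued problems in normed spaces whose objective and inequality constraints have lower Dini derivatives with convex graph and full domain. We show that the rule is false in this generality, and we determine the domain spaces $X$ on which it is true. For arbitrary normed image spaces it holds exactly when $\dim X<\infty$. For finite-dimensional image spaces it holds exactly when every seminorm on $X$ with a $G_\delta$ unit ball is continuous. For Banach image spaces it holds exactly when $X$ satisfies a strong form of Zabreiko's lemma. Every Baire normed space meets the last two conditions, while some barrelled spaces meet neither.

## 1. INTRODUCTION

All spaces below are real and normed. Consider set-valued maps $F:X\rightrightarrows Y$, $H:X\rightrightarrows W$ and $G_i:X\rightrightarrows Z_i$ $(1\le i\le n)$, a pointed convex cone $C\ne\{0\}$ in $Y$, convex sets $C_i\subset Z_i$ with nonempty interior, a set $Q\subset X$ and a point $h\in W$. They define the problem

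$$(P_n)\qquad \text{minimise } F(x)\ \text{ over }\ S:=\{x\in Q\mid h\in H(x),\ G_i(x)\cap -C_i\neq\emptyset\ \text{ for all } i\}.$$

A pair $(\bar x,\bar y)$ with $\bar x\in S$ and $\bar y\in F(\bar x)$ is a *local proper minimiser* if $F(S\cap U)-\bar y$ misses $-K\setminus\{0\}$ for some neighbourhood $U$ of $\bar x$ and some pointed closed convex cone $K$ with $C\setminus\{0\}\subset\operatorname{int}K$. We call $Y,Z_1,\dots,Z_n$ the *image spaces*.

Multipliers for such problems were first obtained by separation in the image spaces, as in Corley [2]. Khan and Raciti [9] instead separated cones in $X$, following Dubovitskii and Milyutin [4]; see [8, 10] for later developments. Their Theorem 3.1 assumes neither completeness of the spaces nor continuity of the maps. It requires only that $F$ and the $G_i$ be *regular*, meaning that their lower Dini derivatives [13] have convex graph and full domain. By comparison, the rule of Zheng and Ng [18] concerns closed maps between Banach spaces, and the recent rules in [1, 11], which dispense with completeness, concern single-valued data.

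We ask what regularity alone can deliver: *on which normed spaces $X$ is the rule of [9] true?* The question arises because the proof in [9] applies the Dubovitskii–Milyutin lemma to inverse images of open cones under the derivatives. The lemma needs these inverse images to be open, and they need not be.

We answer the question for normed, Banach and finite-dimensional image spaces. In particular, the rule is correct as stated in Banach spaces. It fails, for a problem with $Y=\mathbb R$, on $C[0,1]$ with the $L^2$ norm. It holds in all normed spaces when $F$ and the $G_i$ are also Lipschitz, but no weaker modulus of continuity suffices. The counterexamples rest on a description of the positively homogeneous maps $D$ with $0\in D(0)$ that are lower Dini derivatives. To our knowledge, both this description and the criteria for the rule are new.

The closest earlier results concern automatic continuity in complete spaces: Robinson's theorem on closed convex processes [15], the work of Fremlin and Talagrand on convex $G_\delta$ sets [5] (see also [17, Chapter 1]), and Zabreiko's lemma [16]. When all spaces are complete, the boundedness of the derivative that we need can also be deduced from this theory, once its graph is seen to be a $G_\delta$ set.

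Section 2 fixes the terminology. Section 3 states the main theorem and proves it through a series of lemmas. Section 4 contains some final comments.

## 2. PRELIMINARIES

We write $X'$ for the continuous dual of $X$, $B_X$ for its closed unit ball, and $B(x,r)$ for an open ball. For $A\subset X$ put $A^*:=\{\ell\in X'\mid \ell\ge0\text{ on }A\}$. A cone is a nonempty set that is stable under multiplication by positive scalars. We set $d(y,\emptyset)=\infty$ and $H[h]^-:=\{x\mid h\in H(x)\}$.

**DEFINITION 2.1.** The *contingent cone* $T(A,\bar x)$ consists of those $x$ for which $\bar x+\lambda_kx_k\in A$ for some sequences $\lambda_k\downarrow0$ and $x_k\to x$. The *interiorly contingent cone* $IT(A,\bar x)$ consists of those $x$ for which this inclusion eventually holds along all such sequences.

**DEFINITION 2.2.** For $R:X\rightrightarrows Y$ and $(\bar x,\bar y)\in\operatorname{gph}R$, put
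$$\delta_R(x,y):=\inf_{\varepsilon>0}\ \sup_{0<\lambda<\varepsilon,\ \|x'-x\|<\varepsilon} d\Big(y,\frac{R(\bar x+\lambda x')-\bar y}{\lambda}\Big).$$
The *lower Dini derivative* is given by $D_lR(\bar x,\bar y)(x):=\{y\mid\delta_R(x,y)=0\}$. The map $R$ is *regular* at $(\bar x,\bar y)$ if this derivative has convex graph and nonempty values.

**REMARK 2.1.** The function $\delta_R$ is upper semicontinuous in $x$, and $\delta_R(x,y)\le\delta_R(x,y')+\|y-y'\|$. The derivative $D=D_lR(\bar x,\bar y)$ has closed values, and its graph is stable under multiplication by positive scalars. Hence, if $R$ is regular, then $0\in D(0)$ and $D(x)+D(x')\subset D(x+x')$.

We call $D$ *bounded* if $d(0,D(x))\le c\|x\|$ for some $c$ and all $x$. The map $R$ has the *Aubin property* at $(\bar x,\bar y)$ if there are a constant $c$ and a neighbourhood $O$ of $\bar y$ such that $R(a)\cap O\subset R(a')+c\|a-a'\|B_Y$ for all $a,a'$ near $\bar x$.

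A map $E:X\rightrightarrows Y$ is *lower semicontinuous* if $\{x\mid E(x)\cap O\ne\emptyset\}$ is open for every open $O$. Equivalently, $x\mapsto d(y,E(x))$ is upper semicontinuous for every $y$. Taking closures of the values preserves this property.

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ such that $\omega(0)=0$, $\omega(r)\ge r$, and $\omega(r)/r\to\infty$ as $r\downarrow0$. An example is $r+r\log(1+1/r)$. Every modulus is subadditive. A map $R$ is *$\omega$-continuous* if, for some $c$,
$$R(x)\subset R(x')+c\,\omega(\|x-x'\|)B_Y\qquad\text{for all }x,x'.$$

Finally, a normed space is *barrelled* if all its lower semicontinuous seminorms are continuous. It is *ultrabornological* if a seminorm $p$ on it is continuous whenever $p\circ T$ is continuous for every bounded operator $T$ from a Banach space into it (see [14]).

## 3. THE RANGE OF VALIDITY OF THE MULTIPLIER RULE

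The hypotheses of [9, Theorem 3.1] are as follows.

**(H)** The pair $(\bar x,\bar y)$ is a local proper minimiser of $(P_n)$, and $\bar z_i\in G_i(\bar x)\cap-C_i$. The maps $F$ and $G_i$ are regular at $(\bar x,\bar y)$ and $(\bar x,\bar z_i)$. The cone $L\subset IT(Q,\bar x)$ is open and convex, and the cone $M\subset T(H[h]^-,\bar x)$ is closed and convex.

**DEFINITION 3.1.** *Multipliers* are functionals $s\in L^*$, $v\in M^*$, $t\in C^*$ and $u_i\in(C_i+\bar z_i)^*$, not all zero, such that
$$t(y)+\sum_{i=1}^nu_i(z_i)\ge s(x)+v(x)\tag{1}$$
whenever $x\in X$, $y\in D_lF(\bar x,\bar y)(x)$ and $z_i\in D_lG_i(\bar x,\bar z_i)(x)$. The rule *holds on $X$* for a class of image spaces if every problem on $X$ that satisfies (H) and has image spaces in that class admits multipliers.

The condition on $u_i$ is the one derived in the proof in [9]. For a cone $C_i$ it means that $u_i\in C_i^*$ and $u_i(\bar z_i)=0$.

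Our counterexamples are *elementary problems*, in which $F$ is minimised over a closed subspace $M$. Formally, $Q=L=X$, $n=1$, $Z_1=C_1=\mathbb R$, $G_1\equiv\{0\}$, the map $H$ is the quotient map onto $X/M$, and $h,\bar x,\bar y,\bar z_1$ are zero. Then $s=0$ and $u_1=0$, and $t=0$ would force $v=0$. So multipliers amount to a pair
$$t\in C^*\setminus\{0\},\quad v\in X',\qquad v|_M=0,\qquad t(y)\ge v(x)\ \text{ on }\operatorname{gph}D_lF(0,0).\tag{2}$$

**EXAMPLE 3.1.** Let $\phi$ be a discontinuous linear functional on $X=\ell^2$, and let $Y$ be $\ell^2$ with the norm $\|y\|+|\phi(y)|$. Put
$$F(x)=\{y\mid\|y-x\|\le\|x\|^2\},\qquad M=\{0\},$$
$$C=\{y\mid\phi(y)\ge\|y\|\},\qquad K=\{y\mid2\phi(y)\ge\|y\|\}.$$
Since $F(0)=\{0\}$, the origin is a proper minimiser. Each level set of $\phi$ is dense in $X$. Hence $D_lF(0,0)(x)=\{x\}$, so (H) holds, and $C$ is dense in $X$. Now (2) gives $t=v$. Thus $t$ is continuous on $X$ and nonnegative on a dense set, so $t=0$. There are no multipliers.

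**DEFINITION 3.2.** A seminorm $p$ on $X$ is a *$G_\delta$-seminorm* if $\{p\le1\}$ is a $G_\delta$ subset of $X$. It is *rapidly subadditive* if there is a strictly positive function $\eta$ on the finite sequences in $X$ such that
$$\|x-(x_1+\dots+x_k)\|<\eta(x_1,\dots,x_k)\ \text{ for all }k\quad\Longrightarrow\quad p(x)\le\sum_{k=1}^\infty p(x_k).$$

Zabreiko's lemma says that every countably subadditive seminorm on a Banach space is continuous. Rapid subadditivity asks for countable subadditivity only along series that converge fast enough.

**THEOREM 3.1.** *Let $X$ be a normed space. The rule holds on $X$*

*(a) for all normed image spaces if and only if $\dim X<\infty$;*

*(b) for all Banach image spaces if and only if every rapidly subadditive seminorm on $X$ is continuous;*

*(c) for all finite-dimensional image spaces if and only if every $G_\delta$-seminorm on $X$ is continuous.*

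*In each case, if the condition on $X$ fails, then for every modulus $\omega$ there is an elementary counterexample with $\omega$-continuous $F$. In case (c) one can take $Y=\mathbb R$.*

**COROLLARY 3.1.** *(i) The rule holds for Banach image spaces on every Baire normed space and every ultrabornological normed space. Some spaces of the latter kind are meagre in themselves.*

*(ii) The rule fails with $Y=\mathbb R$ on every normed space that is not barrelled. It also fails with $Y=\mathbb R$ on the barrelled space $\ell_0^\infty$ of finitely valued sequences with the supremum norm.*

The first two lemmas give sufficiency. The first combines a standard exact penalty argument with the scalarisation of [7].

**LEMMA 3.1.** *Assume (H), in arbitrary normed spaces. Suppose that each of $F,G_1,\dots,G_n$ has, at its reference point, either a bounded derivative or the Aubin property. Then multipliers exist.*

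PROOF: Give $V=Y\times Z_1\times\dots\times Z_n$ the maximum norm. Put $R(x)=F(x)\times G_1(x)\times\dots\times G_n(x)$ and $\bar w=(\bar y,\bar z_1,\dots,\bar z_n)$. Then $\delta_R$ is the maximum of the corresponding functions for the factors, so $D=D_lR(\bar x,\bar w)$ is the product of their derivatives.

There is $c>0$ such that
$$\delta_R(x',w)\le c\|x-x'\|\qquad\text{for all }x,x'\in X,\ w\in D(x).\tag{3}$$
It suffices to check this for each factor. For a bounded derivative, use $w+D(x'-x)\subset D(x')$ and Remark 2.1. Under the Aubin property, choose $w_\lambda\to w$ with $\bar w+\lambda w_\lambda\in R(\bar x+\lambda x)$, and apply that property to $\bar x+\lambda x$ and $\bar x+\lambda x''$ with $x''$ near $x'$.

If $L\cap M=\emptyset$, separation gives $s\in L^*\setminus\{0\}$ with $v:=-s\in M^*$, and we take the other multipliers to be zero. So assume $N:=L\cap M\ne\emptyset$.

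Let $P$ be the interior of $K\times\prod_i(C_i+\bar z_i)$. It is nonempty and convex, and $0\in\operatorname{cl}P\setminus P$. Thus $\lambda P\subset P$ for $0<\lambda\le1$. Minimality gives
$$R(a)\cap(\bar w-P)=\emptyset\qquad\text{for }a\in U\cap Q\cap H[h]^-.\tag{4}$$
The open convex cone $A=\bigcup_{\mu>0}\mu P$ does not contain $0$. Choose $e\in V$ and $\mu_0>0$ with $e+B_V\subset\mu_0P$, and put
$$\xi(w)=\inf\{r\in\mathbb R\mid re-w\in A\}.$$
This function is finite and sublinear. It satisfies $\xi\le\|\cdot\|$, $\xi(\pm e)=\pm1$, and $\xi\le0$ on $-A$. We claim that
$$\xi(w)+c\,d(x,N)\ge0\qquad\text{for }(x,w)\in\operatorname{gph}D.\tag{5}$$

Otherwise (3) gives $x'\in N$ and $r$ with $\delta_R(x',w)<r<-\xi(w)$. Then $-re-w\in\mu P$ for some $\mu>0$, and hence
$$-w+rB_V\subset(\mu+r\mu_0)P.$$
As $x'\in M$, there are $\lambda_k\downarrow0$ and $x_k\to x'$ with $a_k:=\bar x+\lambda_kx_k\in H[h]^-$. As $x'\in L$, eventually $a_k\in U\cap Q$. For large $k$, the set $R(a_k)$ contains a point $\bar w+\lambda_kw_k$ with $\|w_k-w\|\le r$, and $-\lambda_kw_k\in\lambda_k(\mu+r\mu_0)P\subset P$. This contradicts (4) and proves (5).

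By the Hahn–Banach sandwich theorem, the continuous sublinear function in (5) has a linear minorant $(x,w)\mapsto\tau(w)-\ell(x)$ that is nonnegative on $\operatorname{gph}D$. Both $\tau$ and $\ell$ are continuous, with $\tau(e)=1$, $\tau\in P^*$ and $\ell\in N^*$. Since $L$ is open and meets $M$, we have $N^*=L^*+M^*$. Write $\ell=s+v$ accordingly, and write $\tau=(t,u_1,\dots,u_n)$. These are multipliers. $\square$

**LEMMA 3.2.** *Let $D$ be the lower Dini derivative of $R:X\rightrightarrows Y$ at a point where $R$ is regular. Put $\nu(x)=d(0,D(x))$ and $p(x)=\max\{\nu(x),\nu(-x)\}$. Then $p$ is a seminorm. It is rapidly subadditive if $Y$ is complete, and it is a $G_\delta$-seminorm if $\dim Y<\infty$.*

PROOF: By Remark 2.1, $\nu$ is finite and sublinear, so $p$ is a seminorm.

Let $Y$ be complete. For $a\in X$ and $m\in\mathbb N$, choose $y_m(a)\in D(a)$ with $\|y_m(a)\|\le(1+1/m)\nu(a)$. This is possible even when $\nu(a)=0$, because $D(a)$ is closed. Since $\operatorname{gph}D$ is closed under addition and $\delta_R$ is upper semicontinuous in $x$, there is $\eta(x_1,\dots,x_k)>0$ such that
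$$\delta_R\Big(\pm x,\ \sum_{j\le k}y_m(\pm x_j)\Big)<\frac1k\qquad(m\le k)$$
whenever $\|x-\sum_{j\le k}x_j\|<\eta(x_1,\dots,x_k)$.

Suppose that the last inequality holds for all $k$, and that $\sum_j p(x_j)<\infty$. For each $m$, the series $\sum_jy_m(\pm x_j)$ converge to points $y^\pm$, and Remark 2.1 gives $\delta_R(\pm x,y^\pm)=0$. Hence $p(x)\le(1+1/m)\sum_j p(x_j)$. Now let $m\to\infty$.

If $\dim Y<\infty$, compactness of $B_Y$ gives
$$\{\nu\le1\}=\Big\{x\ \Big|\ \inf_{y\in B_Y}\delta_R(x,y)=0\Big\}.$$
This is the zero set of a nonnegative upper semicontinuous function, so it is a $G_\delta$ set. The same then holds for $\{p\le1\}$. $\square$

For necessity we must construct maps with a prescribed derivative.

**LEMMA 3.3.** *Let $Y\ne\{0\}$, let $\omega$ be a modulus, and let the graph of $D:X\rightrightarrows Y$ be a cone containing the origin. The following are equivalent:*

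*(i) $D$ is the lower Dini derivative of some map at some point;*

*(ii) $D(x)=\bigcap_{k\ge1}E_k(x)$ for all $x$, where the maps $E_k$ are lower semicontinuous and have closed values;*

*(iii) $D=D_lF(0,0)$ for an $\omega$-continuous map $F$ with $0\in F(0)$.*

PROOF: Clearly (iii) implies (i). If $D$ is a derivative of $R$, then (ii) holds with $E_k(x)=\operatorname{cl}\{y\mid\delta_R(x,y)<1/k\}$, by Remark 2.1.

Assume (ii). For $z=(x,y)$ write $\|z\|=\|x\|+\|y\|$. Put
$$\beta(x,y)=\sum_{k\ge1}2^{-k}\min\{1,d(y,E_k(x))\},$$
$$\gamma(x,y)=\|x\|\,\beta\Big(\frac x{\|x\|},\frac y{\|x\|}\Big)\quad(x\ne0),\qquad\gamma(0,y)=d(y,D(0)).$$
The function $\gamma$ is positively homogeneous and $1$-Lipschitz in $y$, and it vanishes exactly on $\operatorname{gph}D$. Also $0\le\gamma(z)\le\|z\|$. It is upper semicontinuous; at points $(0,y)$ this follows from $\beta\le1$.

For $j\in\mathbb Z$ put $\kappa_j=2^j\omega(2^{-j})\ge1$, so that $\kappa_j\to\infty$ as $j\to+\infty$. Define
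$$\gamma_j(x,y)=\sup_{a\in X}\big(\gamma(a,y)-\kappa_j\|x-a\|\big).$$
Then $\gamma(z)\le\gamma_j(z)\le\|z\|$. Each $\gamma_j$ is positively homogeneous, $\kappa_j$-Lipschitz in $x$ and $1$-Lipschitz in $y$. Moreover,
$$y\in D(x)\quad\Longrightarrow\quad\gamma_j(x',y)\to0\quad\text{as }j\to+\infty,\ x'\to x.\tag{6}$$
Indeed, suppose that $\gamma(\cdot,y)<\varepsilon$ on $B(x,2r)$ and $\|x'-x\|<r$. Points $a\notin B(x,2r)$ contribute at most $\|x'\|+\|y\|-(\kappa_j-1)r$ to the supremum defining $\gamma_j(x',y)$, and this is negative for large $j$.

Choose $e\in Y$ and $g\in Y'$ with $g(e)=\|e\|=\|g\|=1$. Choose real numbers $q_j$, $j\in\mathbb Z$, that have every real number as a cluster point as $j\to+\infty$. With $[\,\cdot\,]_+$ denoting the positive part, put
$$\psi_j(z)=\Big[\min\big\{\gamma_j(z),\ \|z\|-2^{-j},\ 2^{1-j}-\|z\|\big\}-2\big|g(y)-2^{-j}q_j\big|\Big]_+,$$
$$\psi=\sup_j\psi_j,\qquad F(x)=\{y\mid\psi(x,y)=0\}.$$
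Each $\psi_j$ vanishes outside the open shell $2^{-j}<\|z\|<2^{1-j}$, and these shells are disjoint. In particular, $0\in F(0)$.

Each $\psi_j$ is $3$-Lipschitz in $y$, is $\kappa_j$-Lipschitz in $x$, and takes values in $[0,2^{-j}]$. We have $\min\{\kappa_jr,2^{-j}\}\le\omega(r)$, by concavity if $r\le2^{-j}$ and because $\omega(r)\ge r$ otherwise. Therefore
$$|\psi(x,y)-\psi(x',y)|\le\omega(\|x-x'\|).\tag{7}$$
We also have
$$\tfrac13\psi(x,y)\le d(y,F(x))\le\psi(x,y).\tag{8}$$
The first inequality holds because $\psi$ is $3$-Lipschitz in $y$. For the second, let $\psi(x,y)=\psi_j(x,y)>0$. Move $y$ in a direction $\pm e$ along which $|g(y)-2^{-j}q_j|$ increases at unit rate. The expression in square brackets then decreases at rate at least one. So $\psi_j$ first vanishes after a distance at most $\psi(x,y)$. That point lies in the closed $j$th shell, where every other $\psi_i$ vanishes too. This proves (8).

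By (7) and (8), $F$ is $\omega$-continuous. It remains to compute its derivative.

Let $y\in D(x)$. The number $\lambda^{-1}\psi(\lambda x',\lambda y)$ is either zero or at most $\gamma_j(x',y)$, where $j$ indexes the shell containing $\lambda(x',y)$. This index tends to $+\infty$ as $\lambda\downarrow0$ and $x'\to x$. So (6) and (8) give $\delta_F(x,y)=0$.

Let $z=(x,y)\notin\operatorname{gph}D$. Then $z\neq0$, and by homogeneity we may assume $\|z\|=3/2$. Thus
$$2^j\psi(2^{-j}z)\ge\min\{\gamma(z),\tfrac12\}-2|g(y)-q_j|.$$
Letting $j\to+\infty$ along indices with $q_j\to g(y)$, we obtain $\delta_F(x,y)>0$ from (8). $\square$

**LEMMA 3.4.** *Suppose that $X$ carries a discontinuous $G_\delta$-seminorm $p$. For every modulus $\omega$, some elementary problem with $Y=\mathbb R$ and $\omega$-continuous $F$ satisfies (H) and has no multipliers.*

PROOF: We first arrange that $p$ is not lower semicontinuous. If it is lower semicontinuous, it is the supremum of the set $\{g\in X'\mid|g|\le p\}$, which is therefore unbounded. Choose inductively $g_k\in X'$ and unit vectors $a_k$ such that
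$$|g_k|\le2^{-k}p,\qquad|g_k(a_j)|\le2^{-k}\quad(j<k),\qquad g_k(a_k)\ge k+\sum_{j<k}\|g_j\|.$$
The pointwise sum $\phi=\sum_kg_k$ satisfies $\phi(a_k)\ge k-1$. So $\phi$ is discontinuous, its kernel is dense, and $|\phi|$ is not lower semicontinuous. Since
$$\{|\phi|\le1\}=\bigcap_m\bigcup_{k\ge m}\{|g_1+\dots+g_k|<1+1/m\},$$
we may replace $p$ by $|\phi|$.

Now let $x_0$ be a point at which $p$ is not lower semicontinuous. Then $x_0\ne0$. Put $M=\mathbb Rx_0$ and choose $\ell\in X'$ with $\ell(x_0)=p(x_0)$, so that $|\ell|=p$ on $M$.

Write $\{p\le1\}=\bigcap_kO_k$ with $O_k$ open. For rational $r>0$, let $E_{k,r}(x)=[0,\infty)$ if $x\in rO_k$, and $E_{k,r}(x)=[r,\infty)$ otherwise. These maps are lower semicontinuous, and their intersection is $D(x):=[p(x),\infty)$. Lemma 3.3 gives an $\omega$-continuous $F_0$ with $D_lF_0(0,0)=D$. Put
$$\mu(x)=|\ell(x)|-\omega(d(x,M)),\qquad F_1(x)=\{\max\{y,\mu(x)\}\mid y\in F_0(x)\}.$$
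Then $F_1$ is $\omega$-continuous and $0\in F_1(0)$.

We check that $D_lF_1(0,0)=D$. Let $\lambda\downarrow0$ and $x'\to x$. If $x\notin M$, then $\mu(\lambda x')/\lambda\to-\infty$, so the truncation does not affect the derivative at $x$. If $x\in M$, then $\limsup\mu(\lambda x')/\lambda\le p(x)$, which gives $D(x)\subset D_lF_1(0,0)(x)$. The reverse inclusion follows from $F_1(\lambda x)\subset[\lambda p(x),\infty)$.

Take $F=F_1-\ell$ and $C=K=[0,\infty)$. The derivative of $F$ is $x\mapsto[p(x)-\ell(x),\infty)$, so $F$ is regular. Also $F(M)\subset[0,\infty)$, so (H) holds. If $(t,v)$ satisfied (2), then $\ell+v/t$ would be a continuous minorant of $p$ equal to $p$ at $x_0$. This contradicts the choice of $x_0$. $\square$

In the next two lemmas $p$ is a seminorm on $X$. We let $X_p$ denote $X$ with the norm $\|x\|+p(x)$, and $J:X\to X_p$ the identity map. The next proof uses a well-ordering to remove the dependence of $\eta$ on earlier terms. Similar reductions are familiar from topological games [6].

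**LEMMA 3.5.** *Let $Y=X_p$, or let $p$ be rapidly subadditive and $Y$ be the completion of $X_p$. Then the map $D:X\rightrightarrows Y$ given by $D(x)=\{Jx\}$ satisfies condition (ii) of Lemma 3.3.*

PROOF: If $Y=X_p$, take $E_k(x)=\operatorname{cl}_YJ(B(x,1/k))$.

Consider the second case. Given $b_1,\dots,b_k\in X$, put $b_0=0$ and $x_j=b_j-b_{j-1}$. Let $U(b_1,\dots,b_k)$ be the open ball in $X$ with centre $b_k$ and radius
$$\min\Big\{\frac1k,\ \min_{1\le j\le k}\eta(x_j,\dots,x_k)\Big\}.$$
If $x\in U(b_1,\dots,b_k)$ for all $k$, then rapid subadditivity, applied to the tails of the series, gives $p(x-b_m)\le\sum_{k>m}p(x_k)$. Consequently,
$$x\in\bigcap_kU(b_1,\dots,b_k),\quad\sum_k\|Jb_k-Jb_{k-1}\|_Y<\infty\quad\Longrightarrow\quad Jb_k\to Jx.\tag{9}$$

Metric spaces are paracompact. So, for each $j$, the space $Y$ has a locally finite cover by sets of diameter at most $2^{-j}$. Making its members disjoint gives a locally finite partition $\mathcal P_j$.

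Well-order $X$. For $a\in X$, define $b_j(a)$ recursively as the first $b\in X$ such that $Jb$ and $Ja$ lie in the same member of $\mathcal P_j$ and
$$a\in U(b_1(a),\dots,b_{j-1}(a),b).$$
The choice $b=a$ satisfies both conditions, so $b_j(a)$ exists. Put
$$V_k(a)=B(a,1/k)\cap\bigcap_{j\le k}U(b_1(a),\dots,b_j(a)),\qquad E_k(x)=\operatorname{cl}_Y\{Ja\mid x\in V_k(a)\}.$$
The sets $V_k(a)$ are open neighbourhoods of $a$ that decrease with $k$. Hence $E_k$ is lower semicontinuous and $Jx\in E_k(x)$.

Let $y\in\bigcap_kE_k(x)$. Choose $a_k$ with $x\in V_k(a_k)$ and $Ja_k\to y$. Then $a_k\to x$ in $X$. By local finiteness and a diagonal argument, we may pass to a subsequence such that, for each $j$, the points $Ja_k$ eventually lie in a single member $\Pi_j$ of $\mathcal P_j$. After relabelling, we still have $x\in V_k(a_k)$.

We show by induction on $j$ that $b_j(a_k)$ is eventually equal to some $b_j$, with $Jb_j\in\Pi_j$ and $x\in U(b_1,\dots,b_j)$. Take $k_0\ge j$ such that, for $k\ge k_0$, we have $Ja_k\in\Pi_j$ and $b_i(a_k)=b_i$ for all $i<j$. Let $b_j$ be the first element of $\{b_j(a_k)\mid k\ge k_0\}$. Then $Jb_j\in\Pi_j$ and $x\in U(b_1,\dots,b_j)$. This ball is open, so it contains $a_k$ for all large $k$. For such $k$ the point $b_j$ is a candidate in the definition of $b_j(a_k)$. The minimality of both points forces $b_j(a_k)=b_j$, completing the induction.

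Finally, $y\in\operatorname{cl}\Pi_j$, so $\|Jb_j-y\|_Y\le2^{-j}$ for every $j$. Now (9) gives $y=Jx$. $\square$

**LEMMA 3.6.** *Let $Y$ be as in Lemma 3.5, and suppose that $p$ is not lower semicontinuous. For every modulus $\omega$, some elementary problem with an $\omega$-continuous objective $F:X\rightrightarrows Y$ satisfies (H) and has no multipliers.*

PROOF: Lemmas 3.3 and 3.5 give an $\omega$-continuous $F_0$ with $D_lF_0(0,0)(x)=\{Jx\}$. Let $\pi_x$ be the radial retraction of $Y$ onto $\omega(\|x\|)B_Y$, and put $F(x)=\pi_x(F_0(x))$. Then $F(0)=\{0\}$. The map $F$ is $\omega$-continuous, because
$$\|\pi_xy-\pi_{x'}y'\|_Y\le2\|y-y'\|_Y+\omega(\|x-x'\|).$$

The derivative is unchanged. For $x\ne0$, the sets $F(\lambda x')/\lambda$ and $F_0(\lambda x')/\lambda$ agree inside the open ball about $0$ of radius $\omega(\lambda\|x'\|)/\lambda$, and this radius tends to infinity as $\lambda\downarrow0$ and $x'\to x$. For $x=0$, use $F(0)=\{0\}$ and $\|\pi_{x'}y\|_Y\le\|y\|_Y$.

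The subspace $\Sigma=\{t\in Y'\mid t\circ J\in X'\}$ is not norm dense in $Y'$. Otherwise
$$\|x\|+p(x)=\sup\{t(Jx)\mid t\in\Sigma,\ \|t\|\le1\},$$
and $p$ would be lower semicontinuous. By Riesz's lemma there is $t_0\in Y'$ with $\|t_0\|=1$ and $d(t_0,\Sigma)>1/2$. Put
$$C=\{y\mid2t_0(y)\ge\|y\|_Y\},\qquad K=\{y\mid3t_0(y)\ge\|y\|_Y\},\qquad M=\{0\}.$$
Then (H) holds.

Suppose that $(t,v)$ satisfies (2). Then $t\circ J=v$, so $t\in\Sigma$. The convex inequality defining $C$ satisfies Slater's condition, and $t\ge0$ on $C$. Hence there is $\mu\ge0$ with
$$t(y)+\mu\big(\tfrac12\|y\|_Y-t_0(y)\big)\ge0\qquad\text{for all }y\in Y.$$
Thus $\|t-\mu t_0\|\le\mu/2$. Since $t\ne0$, we get $\mu>0$ and $d(t_0,\Sigma)\le1/2$, a contradiction. $\square$

PROOF OF THEOREM 3.1: In each case, the stated condition on $X$ makes the seminorms of Lemma 3.2 continuous. The derivatives of $F$ and the $G_i$ are therefore bounded, and Lemma 3.1 supplies multipliers.

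Necessity in (c) is Lemma 3.4. For (b), let $p$ be discontinuous and rapidly subadditive. If $p$ is lower semicontinuous, it is a $G_\delta$-seminorm and Lemma 3.4 applies. If not, apply Lemma 3.6 with the completion of $X_p$. For (a), an infinite-dimensional $X$ carries a discontinuous linear functional $\phi$, and Lemma 3.6 applies with $p=|\phi|$ and $Y=X_p$. These lemmas also give the final assertions of the theorem. $\square$

PROOF OF COROLLARY 3.1: (i) Let $X$ be Baire and let $p$ be rapidly subadditive. We combine Zabreiko's argument with the maximal disjoint families used for the Banach–Mazur game [12].

By the Baire property, the symmetric convex set $\operatorname{cl}\{p<1\}$ is a neighbourhood of $0$. After rescaling $p$, we have $B(0,\varepsilon)\subset\operatorname{cl}\{p<\varepsilon\}$ for every $\varepsilon>0$.

Put $\mathcal U_0=\{B(0,1)\}$. Suppose that each ball in $\mathcal U_{k-1}$ has radius at most $2^{1-k}$ and a centre already written as $x_1+\dots+x_{k-1}$. Inside it, choose a maximal disjoint family of open balls with centres $x_1+\dots+x_k$, where $p(x_k)<2^{1-k}$, and radii at most $\min\{2^{-k},\eta(x_1,\dots,x_k)\}$. The admissible centres are dense in the parent ball, so the union of this family is dense in it. Let $\mathcal U_k$ consist of all the balls so chosen.

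The set $\Omega=\bigcap_k\bigcup\mathcal U_k$ is residual in $B(0,1)$. Each of its points lies in a unique nested chain of these balls, so $p\le\sum_k2^{1-k}=2$ on $\Omega$. If $\|x\|<1$, then $\Omega$ and $x+\Omega$ are both residual in $B(0,1)\cap B(x,1)$, and hence they meet. Therefore $p(x)\le4$, and $p$ is continuous.

Next, if $T$ is a bounded operator from a Banach space into any normed space $X$, and $p$ is rapidly subadditive on $X$, then $p\circ T$ is rapidly subadditive. It is therefore continuous. This settles the ultrabornological case.

For a meagre example, take $X=\{x\mid\sum_k|x_k|^{1/2}<\infty\}$ with the $\ell^1$ norm. It is the union of the closed nowhere dense sets $\{\sum_k|x_k|^{1/2}\le m\}$. For $w\in X$, define the bounded operator $T_w:c_0\to X$ by $T_wa=(a_kw_k)$. Suppose that $p$ is a seminorm with every $p\circ T_w$ continuous, and let $e_k$ be the unit vectors. Then $\sup_k|w_k|p(e_k)<\infty$ for every $w\in X$, which forces $c:=\sup_kp(e_k)<\infty$. Each $x\in X$ has the form $T_wa$ for some $w\in X$ and $a\in c_0$. Truncating $a$ gives $p(x)\le c\|x\|_1$. So $X$ is ultrabornological.

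(ii) A lower semicontinuous seminorm is a $G_\delta$-seminorm, which gives the first assertion.

The space $\ell_0^\infty$ is barrelled by the Nikodým boundedness theorem [3, Section I.3]. Being infinite-dimensional, it has discontinuous seminorms. It therefore suffices to show that every seminorm $p$ on it is a $G_\delta$-seminorm.

Let $X_m$ consist of the sequences in $\ell_0^\infty$ whose distinct values differ by at least $1/m$. These sets are closed, increase with $m$, and cover the space. If $x,x'\in X_m$ and $\|x-x'\|<1/(2m)$, then $x'$ is constant on each level set of $x$. Thus a neighbourhood of $x$ in $X_m$ lies in a finite-dimensional subspace, and $p|_{X_m}$ is continuous. Hence
$$\{p>1\}=\bigcup_m\big(X_m\cap\{p\ge1+1/m\}\big)$$
is an $F_\sigma$ set. $\square$

## 4. CONCLUDING REMARKS

Let $X$ be Baire or ultrabornological, and let $Y$ be complete. The proofs above show that the derivative of every regular map $X\rightrightarrows Y$ is bounded. By Remark 2.1 this derivative is then Lipschitz and has closed graph, although no continuity was assumed of the map itself. In particular, the cones separated in [9] are open in this setting.

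In arbitrary normed spaces, Lemma 3.1 restores the rule under the Aubin property. By Theorem 3.1, this assumption cannot be replaced by $\omega$-continuity for any modulus $\omega$.

Theorem 3.1 also shows that the condition on $X$ in (b) implies the one in (c). We do not know whether the converse holds. Equivalently, we do not know whether a failure of the rule for Banach image spaces always entails a failure with $Y=\mathbb R$ on the same domain.
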